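\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry,hyperref}

\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A short efficiency proof for extended rank regression with binary data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The coefficients of a probit regression model can be estimated from the
ordering of the outcomes alone, by means of the extended rank likelihood.
Hoff and Basu (2026) proved that the resulting posterior mean is
asymptotically equivalent to the probit maximum likelihood estimator, and is
therefore efficient. We give a short, self-contained proof of their theorem
in which the posterior distribution is never approximated. The estimator is a
convex combination of probit posterior means under log-concave priors. One
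integration by parts and one inequality for the score function place all of
these means, together with the maximum likelihood estimator, in the same
small ball. The argument needs four moments of the features instead of six,
gives a rate for the difference between the two estimators, and extends from
normal to log-concave prior distributions.

\smallskip
\noindent \textit{Keywords:}
asymptotic efficiency, log-concavity, posterior mean, probit regression,
rank likelihood, Stein's identity.
\end{abstract}

\section{Introduction}

A common regression model for ordinal outcomes takes $Y_i=G(Z_i)$, where the
latent variables $Z_i\sim N(x_i^\top\beta,1)$ are independent given the
features $x_1,\ldots,x_n\in\mathbb R^p$, and $G$ is unknown and
non-decreasing. Whatever $G$ may be, the outcomes reveal a partial ordering
of the latent variables. The probability of this ordering involves only
$\beta$, and so can serve as a likelihood. This approach is due to
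\citet{pettitt_1982} for continuous outcomes, and its version for tied
outcomes \citep{pettitt_1984,hoff_2007} is known as the extended rank
likelihood (ERL).

For example, suppose $Y_i$ records whether it rained on day $i$. A probit
model says that it rains when $Z_i$ exceeds a threshold $\alpha$, which must
be estimated along with $\beta$. The ERL uses only the fact that every wet
day has a larger latent value than every dry day. It is natural to ask if
precision is lost this way. For continuous outcomes,
\citet{bickel_ritov_1997} found that asymptotically the ranks lose nothing.
For binary outcomes the same conclusion is the main theoretical result of
\citet[Theorem 3]{hoff_basu_2026}: the posterior mean of $\beta$ under the
ERL, which they call the PERLE, is within $o_p(n^{-1/2})$ of the probit
maximum likelihood estimator (MLE).

Hoff and Basu first express the ERL as a probit likelihood integrated against
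a data-dependent pseudo-prior for $\alpha$, and then use Laplace's method.
Taking the limit distribution of the MLE from
\citet{fahrmeir_kaufmann_1986}, they expand the log likelihood around the
MLE, bound its tails, show by a uniform law of large numbers that the
pseudo-prior is locally flat, bound the growth of the pseudo-prior, and
combine these estimates by truncating a ratio of integrals. For a concave log
likelihood and a fixed prior, a concise form of Laplace's method is given by
\citet[Theorem 4.2]{hjort_pollard_1993}, and a related Bernstein--von Mises
theorem by \citet{brunel_2026}. Neither is stated for priors that depend on
the data.

In this article we keep Hoff and Basu's expression for the ERL but replace
Laplace's method with integration by parts. The latter has often been applied
to posterior distributions, for instance by \citet{woodroofe_1992} and
\citet{rosa_2026}. The closest precedent for our use of it is
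\citet{dehaene_barthelme_2015}, who combine it with the Brascamp--Lieb
inequality to show that the mean and mode of a univariate posterior differ by
$O(1/n)$ when each likelihood factor is smooth and strongly log-concave.
Probit factors are not strongly log-concave, and in place of a variance bound
we use an elementary pointwise inequality for the score. As in
\citet{hjort_pollard_1993}, concavity makes a separate consistency argument
unnecessary.

Section 2 sets up the two likelihoods and writes the PERLE as a convex
combination of ordinary posterior means. Section 3 states the two
inequalities on which the proof rests, followed by the efficiency theorem and
an extension to log-concave priors that Hoff and Basu anticipated. Section 4
compares the two arguments, and the appendix contains the proofs.

\section{Rank-based inference for binary outcomes}

\subsection{The probit likelihood}

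Write $\theta=(\alpha,\beta)$ for a candidate parameter,
$\theta_0=(\alpha_0,\beta_0)$ for the true one, and $t=\theta-\theta_0$ for
their difference. We assume throughout that the pairs
$(x_i,Y_i)\in\mathbb R^p\times\{0,1\}$ are i.i.d.\ with
\begin{equation}
\label{eqn:model}
\Pr(Y_i=0\mid x_i)=\Phi(\alpha_0-x_i^\top\beta_0),\qquad
\E[\|x_i\|^4]<\infty,\qquad \Var[x_i]\succ 0 .
\end{equation}
Here $\Phi$ is the standard normal distribution function, with density
$\phi$. Vectors have the Euclidean norm, and symmetric matrices have the
operator norm and the Loewner order.

Let $\psi=\phi/\Phi$, $\kappa(u)=u+\psi(u)$ and $h=\psi\kappa$.
Differentiation gives
\[
(\log\psi)'=-\kappa,\qquad \psi'=-h,\qquad \kappa'=1-h,\qquad
h'=(1-h)\psi-h\kappa .
\]
A $N(u,1)$ variable conditioned to be positive has mean $\kappa(u)$ and
variance $1-h(u)$. Both are positive, which gives the classical bounds
$0<h<1$ \citep{sampford_1953}. It follows that $\log\psi$ is concave, and
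that $\psi$ and $\kappa$ are 1-Lipschitz. Since $\psi(0)=\kappa(0)<1$, each
of $\psi(u)$, $\kappa(u)$ and $|h'(u)|$ is at most $1+|u|$.

With $v_i=(1-2Y_i)(1,-x_i^\top)^\top$, the probit log likelihood, its
gradient and its negative Hessian are
\[
l(\theta)=\sum_{i=1}^n\log\Phi(v_i^\top\theta),\quad
U(\theta)=\sum_{i=1}^n\psi(v_i^\top\theta)v_i,\quad
J(\theta)=\sum_{i=1}^n h(v_i^\top\theta)v_iv_i^\top\succeq 0 .
\]
Put $U_0=U(\theta_0)$, $J_0=J(\theta_0)$, $M_n=\max_{i\le n}\|v_i\|^2$ and
$b=2+\|\theta_0\|$. Because $\|v_i\|\ge1$, the bounds above give
\begin{equation}
\label{eqn:local}
\kappa(v_i^\top\theta)\le b\|v_i\|\quad\text{and}\quad
|h'(v_i^\top\theta)|\le b\|v_i\|\qquad\text{whenever }\|t\|\le1 .
\end{equation}

Given $x_i$, the vector $v_i$ takes two opposite values $\pm w$ with
probabilities $\Phi(\pm w^\top\theta_0)$. As $\Phi\psi=\phi$ is even,
$\E[\psi(v_i^\top\theta_0)g(v_i)\mid x_i]=0$ for every odd function $g$. The
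choices $g(v)=v$ and $g(v)=(v^\top\theta_0)vv^\top$ show that the summands of
$U_0$ have mean zero, and that their variance, the Fisher information, is
$I(\theta_0)=\E[h(v_i^\top\theta_0)v_iv_i^\top]$. This is positive definite
because $h>0$ and $\Var[x_i]\succ0$. We then have
\begin{equation}
\label{eqn:limits}
U_0/\sqrt n\stackrel{d}{\to}N_{p+1}(0,I(\theta_0)),\qquad
J_0/n\stackrel{p}{\to}I(\theta_0),\qquad
M_n/\sqrt n\stackrel{p}{\to}0,
\end{equation}
by the central limit theorem, the law of large numbers, and the bound
$\Pr(M_n>c\sqrt n)\le n\Pr(\|v_1\|^4>c^2n)\to0$ for each $c>0$.

\subsection{The posterior distribution as a mixture}

Let $N_0=\{i:Y_i=0\}$. This set is nonempty with probability tending to one,
and we work on that event. With the data held fixed, the ERL $L_{ERL}(\beta)$
is the probability that independent variables $Z_i\sim N(x_i^\top\beta,1)$
satisfy $Z_i<Z_j$ for all $i\in N_0$ and $j\notin N_0$. Following
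\citet{hoff_basu_2026}, we split this event according to the index $k$ and
the value $\alpha$ of the largest $Z_i$ with $i\in N_0$:
\[
L_{ERL}(\beta)
=\sum_{k\in N_0}\int\phi(v_k^\top\theta)\prod_{i\ne k}\Phi(v_i^\top\theta)\,d\alpha
=\sum_{k\in N_0}\int e^{l(\theta)}\psi(v_k^\top\theta)\,d\alpha .
\]
Given a nonsingular $N_p(\mu,\Sigma)$ prior density $\pi_\beta$, the PERLE
$\hat\beta$ is the mean of the density proportional to
$\pi_\beta(\beta)L_{ERL}(\beta)$.

Hoff and Basu collect the terms of this sum into one pseudo-prior. We keep
them apart. For $k\in N_0$, define the concave function
\[
f_k(\theta)=\log\pi_\beta(\beta)+\log\psi(v_k^\top\theta).
\]
Since $\Phi\le1$,
\begin{equation}
\label{eqn:dom}
e^{l(\theta)+f_k(\theta)}\le\pi_\beta(\beta)\,\phi(\alpha-x_k^\top\beta),
\end{equation}
and the right side is a nonsingular normal density on $\mathbb R^{p+1}$. Thus
$c_k=\int e^{l+f_k}\,d\theta$ is finite and positive, and the distribution
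$Q_k$ with density $q_k=e^{l+f_k}/c_k$ has moments of all orders. It is the
probit posterior distribution under the log-concave prior $e^{f_k}$. By
Fubini's theorem, $\hat\beta$ is the $\beta$-component of
\begin{equation}
\label{eqn:mix}
\hat\theta=\sum_{k\in N_0}c_k\,\E_{Q_k}[\theta]\Big/\sum_{k\in N_0}c_k ,
\end{equation}
where $\E_Q$ denotes an average over $\theta\sim Q$ with the data held fixed.
Any ball that contains every $\E_{Q_k}[\theta]$ also contains $\hat\theta$,
so nothing more needs to be known about the weights $c_k$.

\section{Efficiency of rank-based estimation}

The MLE $\tilde\theta$ solves the likelihood equation $U(\theta)=0$. The
first lemma, which comes from integrating by parts, gives a substitute for
this equation that holds on average under each $Q_k$.

\begin{lemma}
\label{lem:parts}
There is a constant $A>0$, depending only on $\theta_0$ and $\pi_\beta$, such
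that for every dataset and every $k\in N_0$ the distribution $Q=Q_k$
satisfies
\begin{equation}
\label{eqn:parts}
\|\E_Q[U(\theta)]\|-\E_Q[t^\top U(\theta)]\le AM_n\,(1+\|\E_Q[t]\|).
\end{equation}
\end{lemma}

The point mass at $\tilde\theta$ also satisfies \eqref{eqn:parts}, as the
left side is then zero. This lets us treat the MLE and the posterior means
together. The second lemma bounds the error made in linearizing the score,
using the same quantity $t^\top U(\theta)$ that appears in
\eqref{eqn:parts}.

\begin{lemma}
\label{lem:score}
There are constants $\lambda>0$ and $C\ge1$ such that, with probability
tending to one, $J_0\succeq\lambda n\mathbf I$, the function $l$ has a unique
maximizer $\tilde\theta$, and
\begin{equation}
\label{eqn:score}
\|U(\theta)-U_0+J_0t\|\le C\,t^\top\{U_0-U(\theta)\}
\qquad\text{for all }\theta\in\mathbb R^{p+1}.
\end{equation}
\end{lemma}

The reason is that the left side of \eqref{eqn:score} is at most, and the
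right side at least, a multiple of $n\min(\|t\|^2,\|t\|)$. Since the
inequality holds on the whole parameter space, it can be averaged over $Q$
with no separate treatment of the tails. Adding \eqref{eqn:parts} then shows
that the mean of $Q$ is close to $\theta_0+J_0^{-1}U_0$, which gives the
theorem.

\begin{theorem}
\label{thm:main}
Assume \eqref{eqn:model}. Let $\hat\beta$ be the PERLE under a nonsingular
normal prior, and let $\tilde\beta$ be the $\beta$-component of the probit
MLE. Then $\hat\beta-\tilde\beta=O_p(M_n/n)$, and
\[
\sqrt n(\hat\beta-\tilde\beta)=o_p(1),\qquad
\sqrt n(\hat\beta-\beta_0)\stackrel{d}{\to}
N_p\bigl(0,[I(\theta_0)^{-1}]_{\beta\beta}\bigr),
\]
where the subscript selects the block corresponding to $\beta$. The limit
distribution of $\sqrt n(\tilde\beta-\beta_0)$ is the same.
\end{theorem}

Theorem 3 of \citet{hoff_basu_2026} asserts these limits when
$\E[\|x_i\|^6]<\infty$. Under that stronger assumption $M_n=o_p(n^{1/3})$, so
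the two estimators in fact differ by $o_p(n^{-2/3})$. For bounded features
they differ by $O_p(1/n)$.

Hoff and Basu expected their result to remain true for log-concave priors
whose log density has a locally bounded gradient. A variant of
Lemma~\ref{lem:parts} confirms this, and shows that differentiability is not
needed.

\begin{corollary}
\label{cor:prior}
Theorem \ref{thm:main} holds with $\pi_\beta$ replaced by any log-concave
probability density that is positive on a neighborhood of $\beta_0$.
\end{corollary}

This includes Laplace priors, and normal priors truncated to a convex set
with $\beta_0$ in its interior.

\section{Discussion}

Efficiency of the PERLE concerns only the mean of the posterior distribution,
whereas Laplace's method determines its whole limiting shape. Working with
the mean directly removes three parts of the original argument. First,
because a ball is convex, the pseudo-prior can be handled one term at a time,
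so it needs no uniform law of large numbers, lower bound or envelope. Second,
because \eqref{eqn:score} holds everywhere, there is no Gaussian
approximation, truncation of integrals or estimate of a normalizing constant.
We do not even have to show that the posterior distribution concentrates.
Third, the limit distribution of the MLE comes out of the same calculation
instead of being an input to it. The only limit theorems used are the law of
large numbers and the central limit theorem for fixed i.i.d.\ sums.

For the same reason, Theorem \ref{thm:main} makes no statement about the
coverage of posterior intervals. We also do not claim that four moments are
necessary, and we have not treated outcomes with more than two categories.

\appendix

\section*{Proofs}

The first three proofs establish Theorem \ref{thm:main}. The last is needed
only for non-normal priors.

\begin{proof}[Proof of Lemma \ref{lem:parts}]
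Choose a unit vector $e$ with $e^\top\E_Q[U(\theta)]=\|\E_Q[U(\theta)]\|$,
and let $z=\theta_0+e$. Then $z-\theta=e-t$, so the left side of
\eqref{eqn:parts} is $\E_Q[(z-\theta)^\top U(\theta)]$.

The vector field $(\theta-z)q_k(\theta)$ has divergence
$\{p+1+(\theta-z)^\top(U+\nabla f_k)(\theta)\}\,q_k(\theta)$. This integrates
to zero, because $q_k$ has Gaussian tails by \eqref{eqn:dom} while $U$ and
$\nabla f_k$ grow at most linearly. Therefore
\begin{align}
\E_Q[(z-\theta)^\top U(\theta)]
&=p+1+\E_Q[(\theta-z)^\top\nabla f_k(\theta)]\nonumber\\
&\le p+1+\E_Q[\theta-z]^\top\nabla f_k(z),\label{eqn:stein}
\end{align}
where we used that
$(\theta-z)^\top\{\nabla f_k(\theta)-\nabla f_k(z)\}\le0$ for concave $f_k$.
Now $\|\E_Q[\theta-z]\|\le1+\|\E_Q[t]\|$, and by \eqref{eqn:local}
\[
\|\nabla f_k(z)\|\le a+\kappa(v_k^\top z)\|v_k\|\le a+bM_n,
\]
where $a=\|\Sigma^{-1}\|(1+\|\beta_0-\mu\|)$. Since $M_n\ge1$, the result
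holds with $A=p+1+a+b$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:score}]
By the law of large numbers there are constants $0<\lambda\le B$ such that,
with probability tending to one, $J_0\succeq\lambda n\mathbf I$ and
$b\sum_i\|v_i\|^4\le Bn$. We work on this event. Inequality
\eqref{eqn:score} is trivial at $t=0$, so let $t\ne0$ and
$m=\min(1,\|t\|)$. We have
\[
|h(v_i^\top\theta)-h(v_i^\top\theta_0)|\le b\|v_i\|^2m,
\]
by \eqref{eqn:local} and the mean value theorem if $\|t\|\le1$, and because
$0<h<1$ otherwise. Hence $\|J(\theta_0+t)-J_0\|\le Bn\min(1,\|t\|)$ for every
$t$. From the identity
\begin{equation}
\label{eqn:ftc}
U_0-U(\theta)=\int_0^1J(\theta_0+st)\,t\,ds
\end{equation}
we obtain
\[
\|U(\theta)-U_0+J_0t\|\le Bnm\|t\| .
\]
Next let $\delta=\lambda/(2B)\le1/2$. The matrix $J(\theta_0+st)$ is always
positive semidefinite. For $0\le s\le\delta m/\|t\|$ it is within
$\delta Bn=\lambda n/2$ of $J_0$, and so is at least $\delta Bn\mathbf I$.
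Multiplying \eqref{eqn:ftc} by $t^\top$ and keeping only these values of $s$
gives
\[
t^\top\{U_0-U(\theta)\}\ge\delta^2Bnm\|t\| .
\]
The last two displays prove \eqref{eqn:score} with $C=\delta^{-2}$.

The last display also gives $t^\top U(\theta)\le\|U_0\|-\delta^2Bn$ for all
$\|t\|=1$, and this bound is negative with probability tending to one. In
that case the maximum of $l$ over the ball $\|t\|\le1$ is attained in the
interior, at a zero of $U$. This point is the unique global maximizer: the
$v_i$ span $\mathbb R^{p+1}$ because $J_0\succ0$, and $h>0$, so $l$ is
strictly concave.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\gamma_n=C(AM_n+\|U_0\|)/(\lambda n)$, which is $O_p(n^{-1/2})$ by
\eqref{eqn:limits}. With probability tending to one, $\gamma_n\le1/2$ and the
conclusions of Lemma \ref{lem:score} hold. On this event let $Q$ be any one
of the $Q_k$, or the point mass at $\tilde\theta$. Write $\bar t=\E_Q[t]$ and
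$\varepsilon=\|J_0\bar t-U_0\|<\infty$. Then
\begin{align*}
\varepsilon
&\le\|\E_Q[U(\theta)]\|+\E_Q\bigl[\|U(\theta)-U_0+J_0t\|\bigr]\\
&\le C\bigl\{\|\E_Q[U(\theta)]\|-\E_Q[t^\top U(\theta)]+\bar t^\top U_0\bigr\}
&&\text{by \eqref{eqn:score} and $C\ge1$}\\
&\le CAM_n+C(AM_n+\|U_0\|)\,\|\bar t\|
&&\text{by \eqref{eqn:parts}}\\
&\le CAM_n+\gamma_n(\|U_0\|+\varepsilon)
&&\text{as $\lambda n\|\bar t\|\le\|J_0\bar t\|$.}
\end{align*}
Since $\gamma_n\le1/2$, it follows that
$\varepsilon\le R_n\equiv2CAM_n+2\gamma_n\|U_0\|$. This bound does not depend
on $Q$, and it is $O_p(M_n)$ because $\gamma_n\|U_0\|=O_p(1)$ and $M_n\ge1$.

Thus $\tilde\theta$ and all of the means $\E_{Q_k}[\theta]$ lie in the closed
ball with center $\theta_0+J_0^{-1}U_0$ and radius $R_n/(\lambda n)$. By
\eqref{eqn:mix}, so does $\hat\theta$. The radius is $O_p(M_n/n)$, which is
$o_p(n^{-1/2})$ by \eqref{eqn:limits}, and this proves the claims about
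$\hat\beta-\tilde\beta$. Moreover, both $\sqrt n(\hat\theta-\theta_0)$ and
$\sqrt n(\tilde\theta-\theta_0)$ are of the form
$(J_0/n)^{-1}U_0/\sqrt n+o_p(1)$. By \eqref{eqn:limits} and Slutsky's theorem
they converge in distribution to $N_{p+1}(0,I(\theta_0)^{-1})$. Taking
$\beta$-components completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:prior}]
We use two standard facts. A log-concave probability density is bounded by a
multiple of $e^{-c\|\beta\|}$ for some $c>0$
\citep[Lemma 1]{cule_samworth_2010}. A concave function has supergradients
throughout the interior of the set where it is finite, and they are bounded
on compact subsets of that interior
\citep[Theorems 23.4 and 24.7]{rockafellar_1970}.

By the first fact and \eqref{eqn:dom}, $Q=Q_k$ still has moments of all
orders and \eqref{eqn:mix} still holds. Fix $r\in(0,1]$ such that $\pi_\beta$
is positive within distance $2r$ of $\beta_0$. Let $z=\theta_0+re$, with $e$
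chosen as in the proof of Lemma \ref{lem:parts}. By the second fact and
\eqref{eqn:local}, $f_k$ has a supergradient $g$ at $z$ with
$\|g\|\le a+bM_n$, where $a$ now bounds the supergradients of $\log\pi_\beta$
within distance $r$ of $\beta_0$.

For nonsmooth log-concave densities, integration by parts is known to survive
as an inequality \citep[Section 2]{cordero_klartag_2015}. We derive the
version we need directly. For $0<s<1$ let $\theta_s=\theta+s(z-\theta)$.
Wherever $q_k(\theta)>0$, concavity gives
\[
f_k(\theta_s)-f_k(\theta)\ge s\{f_k(z)-f_k(\theta)\}\ge-s(\theta-z)^\top g .
\]
A change of variables and the inequality $\exp(u)\ge1+u$ then give
\begin{align*}
(1-s)^{-(p+1)}=\int q_k(\theta_s)\,d\theta
&\ge\E_Q[q_k(\theta_s)/q_k(\theta)]\\
&\ge1+\E_Q[l(\theta_s)-l(\theta)]-s\,\E_Q[\theta-z]^\top g .
\end{align*}
Subtract one, divide by $s$ and let $s\downarrow0$. Since $U$ grows at most
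linearly, dominated convergence yields the inequality \eqref{eqn:stein} with
$g$ in place of $\nabla f_k(z)$. Hence \eqref{eqn:parts} holds with its first
term multiplied by $r$.

Lemma \ref{lem:score} does not involve the prior, and it remains true if $C$
is increased so that $Cr\ge1$. The first term inside the braces in the proof
of Theorem \ref{thm:main} may then be multiplied by $r$, and the rest of that
proof is unchanged.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bickel and Ritov(1997)]{bickel_ritov_1997}
P.~J. Bickel and Y.~Ritov.
Local asymptotic normality of ranks and covariates in transformation models.
In \emph{Festschrift for Lucien Le Cam}, pages 43--54. Springer, 1997.

\bibitem[Brunel(2026)]{brunel_2026}
V.-E. Brunel.
Bernstein--von Mises theorem for log-concave posteriors.
arXiv:2602.10256, 2026.

\bibitem[Cordero-Erausquin and Klartag(2015)]{cordero_klartag_2015}
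D.~Cordero-Erausquin and B.~Klartag.
Moment measures.
\emph{Journal of Functional Analysis}, 268:3834--3866, 2015.

\bibitem[Cule and Samworth(2010)]{cule_samworth_2010}
M.~Cule and R.~Samworth.
Theoretical properties of the log-concave maximum likelihood estimator of a
multidimensional density.
\emph{Electronic Journal of Statistics}, 4:254--270, 2010.

\bibitem[Dehaene and Barthelm\'e(2015)]{dehaene_barthelme_2015}
G.~Dehaene and S.~Barthelm\'e.
Bounding errors of expectation-propagation.
In \emph{Advances in Neural Information Processing Systems 28}, 2015.
arXiv:1601.02387.

\bibitem[Fahrmeir and Kaufmann(1986)]{fahrmeir_kaufmann_1986}
L.~Fahrmeir and H.~Kaufmann.
Asymptotic inference in discrete response models.
\emph{Statistische Hefte}, 27:179--205, 1986.

\bibitem[Hjort and Pollard(1993)]{hjort_pollard_1993}
N.~L. Hjort and D.~Pollard.
Asymptotics for minimisers of convex processes.
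Technical report, 1993. arXiv:1107.3806.

\bibitem[Hoff(2007)]{hoff_2007}
P.~D. Hoff.
Extending the rank likelihood for semiparametric copula estimation.
\emph{Annals of Applied Statistics}, 1:265--283, 2007.

\bibitem[Hoff and Basu(2026)]{hoff_basu_2026}
P.~Hoff and S.~Basu.
Extended rank regression for all ordinal data.
arXiv:2607.25006, 2026.

\bibitem[Pettitt(1982)]{pettitt_1982}
A.~N. Pettitt.
Inference for the linear model using a likelihood based on ranks.
\emph{Journal of the Royal Statistical Society, Series B}, 44:234--243, 1982.

\bibitem[Pettitt(1984)]{pettitt_1984}
A.~N. Pettitt.
Tied, grouped continuous and ordered categorical data: a comparison of two
models.
\emph{Biometrika}, 71:35--42, 1984.

\bibitem[Rockafellar(1970)]{rockafellar_1970}
R.~T. Rockafellar.
\emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[Rosa(2026)]{rosa_2026}
P.~Rosa.
Semiparametric Bernstein--von Mises theorems from Stein's method.
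arXiv:2609.37939, 2026.

\bibitem[Sampford(1953)]{sampford_1953}
M.~R. Sampford.
Some inequalities on Mill's ratio and related functions.
\emph{Annals of Mathematical Statistics}, 24:130--132, 1953.

\bibitem[Woodroofe(1992)]{woodroofe_1992}
M.~Woodroofe.
Integrable expansions for posterior distributions for one-parameter
exponential families.
\emph{Statistica Sinica}, 2:91--111, 1992.

\end{thebibliography}

\end{document}
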